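\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vW}{\overrightarrow{W}}
\newcommand{\vV}{\overrightarrow{V}}
\newcommand{\vG}{\overrightarrow{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Gradient descent for linear networks: a short proof]
{A short proof of the convergence of gradient descent for linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
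Nguegnang, Rauhut and Terstiege proved that, under an explicit bound on the step sizes, gradient descent for the square loss of a deep linear network converges to a critical point. They also showed that for almost all initializations the limit is optimal among the matrices of its rank, and globally optimal in the case of two layers. We give a short proof of both theorems with the original constants. Boundedness of the iterates, which is the main difficulty, follows from the Cauchy--Schwarz inequality and a single Lyapunov function. The proof of the second theorem uses no stable manifold theory and covers all non-summable step sizes below the bound.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks are trained by gradient methods with great success, yet it is often hard to prove that the iterations converge at all. Linear networks, whose output is a product $W_N\cdots W_1$ of weight matrices applied to the input, are a standard test case for this question. They already present the typical obstacles: the loss is not convex, its gradient is not globally Lipschitz, and its sublevel sets are unbounded.

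For the gradient flow of the square loss, convergence to a critical point was established by Bah, Rauhut, Terstiege and Westdickenberg \cite{BRTW}, extending \cite{CLC}. Their argument rests on a conservation law \cite{ACH,DHL} that is violated by discrete steps. Nguegnang, Rauhut and Terstiege \cite{NRT} overcame this problem. Their main theorem states that gradient descent converges to a critical point, for any depth and any widths, if the step sizes are non-summable and obey an explicit bound that does not decay exponentially with the depth. Their second theorem describes the limit for almost all initializations.

In this article we give a simpler proof of these results. Most of the work in \cite{NRT} goes into showing that the iterates are bounded, and we replace each of the three parts of that argument.
\begin{itemize}
\item The factors $W_j$ are bounded in terms of their product in \cite[Proposition 3.2]{NRT} by expanding noncommutative polynomials and solving a polynomial inequality. We follow one vector through the network and apply the Cauchy--Schwarz inequality in each layer. This also reduces the constant $(N+1)^2$ to $2(N-1)$.
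\item The simultaneous induction over the loss, the accumulated imbalance and the norms of the factors in \cite[Proposition 3.4]{NRT} becomes a statement about one step: the imbalance plus a fixed multiple of the loss does not increase.
\item The computation of the Hessian and its estimation at points between two iterates are not needed. A rough Lipschitz bound for the gradient suffices, because the segment between two iterates cannot cross the boundary of the set on which this bound holds.
\end{itemize}

The second theorem is deduced in \cite{NRT} from the analysis of critical points in \cite{BRTW} and from saddle avoidance theorems for constant \cite{Lee} and vanishing \cite{PPW} step sizes, which rest on stable manifold theory. We prove both ingredients directly. The additional conditions on the step sizes in \cite[Theorem 2.6]{NRT} then turn out to be unnecessary, which answers a question raised there. Beyond textbook linear algebra and analysis, the only result that we use without proof is {\L}ojasiewicz' gradient inequality, on which \cite{NRT} relies as well.

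\medskip

Several of our ingredients have precedents. That a gradient step changes the imbalance only to second order is used in \cite{ACGH,DHL}. The idea of paying for this change with the decrease of the loss comes from \cite{DHL} for two layers and from \cite{NRT} in general; our Lyapunov function is a compact form of it. Boundedness of the factors for given imbalances and a given product also follows from a rescaling argument \cite[proof of Theorem 3]{MPA}, which does not supply the constants needed here. We pass from boundedness to convergence by the argument of Absil, Mahony and Andrews \cite{AMA}. The later article \cite{NBRT} on stochastic gradient descent obtains boundedness by regularizing the loss, and so concerns a different problem.

Mu\c{s}at and Boumal \cite{MB} recently proved a general saddle avoidance theorem for varying step sizes by the graph transform method. They also point out that the proof in \cite{PPW} covers only isolated saddle points. This matters here, since for $N\geq 2$ reciprocal rescaling of two factors shows that no nonzero critical point is isolated. Our Lemma~\ref{lem:saddle} can be deduced from \cite[Theorem 2.14]{MB}, and we contribute only its short proof. It uses the classical idea of invariant cones \cite[Section 6.2]{KH}, a comparison of two trajectories as in \cite{Jin}, and the covering argument of \cite{PP}. The statement of Proposition~\ref{prop:landscape} on critical points is due to \cite{BRTW}; see also \cite{AMG,BH,Kaw}. Our proof of it uses the familiar device of rotating a singular direction of the product towards one of the residual.

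\medskip

Section~\ref{sec:results} describes the setting and states the two theorems. The first is proved in Section~\ref{sec:critical} and the second in Section~\ref{sec:almost-all}. Results of \cite{NRT} are numbered as in the arXiv version.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Matrices and tuples of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and the corresponding norm $\|\cdot\|_F$. The product of a tuple $\vW=(W_1,\dots,W_N)$ is always denoted by $W=W_N\cdots W_1$, and empty products are identity matrices. Finally, $\sigma_{\min}(X)$ is the square root of the smallest eigenvalue of $XX^T$.

\section{Linear networks and the convergence theorems}\label{sec:results}

Let $X\in\RR^{d_0\times m}$ and $Y\in\RR^{d_N\times m}$ be data matrices. We assume throughout that $XX^T$ has full rank. The square loss of the linear network with weights $W_j\in\RR^{d_j\times d_{j-1}}$, $j=1,\dots,N$, is
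\[
L^N(\vW)=L^1(W_N\cdots W_1),\qquad\text{where } L^1(W)=\tfrac12\|Y-WX\|_F^2.
\]
Its partial gradients are
\begin{equation}\label{eq:gradient}
\nabla_{W_j}L^N(\vW)=W_{j+1}^T\cdots W_N^T\,(WXX^T-YX^T)\,W_1^T\cdots W_{j-1}^T,
\end{equation}
and gradient descent with step sizes $\eta_k$ is the iteration
\begin{equation}\label{eq:GD}
\vW(k+1)=\vW(k)-\eta_k\nabla L^N(\vW(k)),\qquad k\in\NN_0.
\end{equation}
The gradient flow of $L^N$ conserves the matrices $W_{j+1}^TW_{j+1}-W_jW_j^T$, see \cite{ACH,DHL}. Their size enters the condition on the step sizes.

\begin{definition}
The \textbf{imbalance} of a tuple $\vW$ is
\[
\Delta(\vW)=\max_{1\leq j<N}\|W_{j+1}^TW_{j+1}-W_jW_j^T\|,
\]
with $\Delta=0$ if $N=1$.
\end{definition}

In the terminology of \cite{NRT}, a tuple has balancedness constant $\delta$ if $\Delta(\vW)\leq\delta$. We now fix numbers
\[
\delta>0,\qquad \alpha\in[0,1),\qquad L_0\geq0,\qquad M\geq\frac{\sqrt{2L_0}+\|Y\|}{\sigma_{\min}(X)},
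\]
and set
\begin{gather}
K_\delta=M^{\frac2N}+(N+1)^2\delta,\qquad
B_\delta=2eNK_\delta^{N-1}\|X\|^2+\sqrt e\,NK_\delta^{\frac N2-1}\|XY^T\|,\notag\\
\bar\eta=\frac{2(1-\alpha)\delta}{4L_0+(1-\alpha)\delta B_\delta}.\label{eq:etabar}
\end{gather}

\begin{theorem}[{\cite[Theorem 2.4]{NRT}}]\label{thm:critical}
Let the initialization satisfy
\begin{equation}\label{eq:init}
\Delta(\vW(0))\leq\alpha\delta\quad\text{and}\quad L^N(\vW(0))\leq L_0,
\end{equation}
and let the step sizes satisfy
\begin{equation}\label{eq:steps}
0<\eta_k\leq\bar\eta\quad\text{for all }k\in\NN_0\quad\text{and}\quad\sum_{k=0}^\infty\eta_k=\infty.
\end{equation}
Then the iterates \eqref{eq:GD} converge to a critical point of $L^N$.
\end{theorem}

To describe the limit, let
\[
Q=YX^T(XX^T)^{-1/2},\qquad q=\rank Q,\qquad r=\min\{d_0,\dots,d_N\},\qquad\bar r=\min\{q,r\}.
\]

\begin{theorem}[{cf.\ \cite[Theorem 2.6]{NRT}}]\label{thm:almost-all}
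Fix a sequence of step sizes satisfying \eqref{eq:steps}. For Lebesgue almost every initialization satisfying \eqref{eq:init}, the limit $\vW$ of the iterates \eqref{eq:GD} has the following properties.
\begin{itemize}
\item[(a)] The rank $\rho$ of $W=W_N\cdots W_1$ is at most $\bar r$, and $W$ minimizes $L^1$ among all matrices of rank at most $\rho$, in particular on the manifold of matrices of rank $\rho$.
\item[(b)] If $N=2$, then $\vW$ is a global minimizer of $L^N$.
\end{itemize}
\end{theorem}

\begin{remark}
The choice $L_0=L^N(\vW(0))$, with $M$ as in \cite{NRT}, turns Theorem~\ref{thm:critical} into the original statement. The original form of Theorem~\ref{thm:almost-all} concerns a bounded set $\mathcal B$ of initializations on which $\Delta\leq\alpha\delta$, and follows by taking $L_0=\sup_{\mathcal B}L^N$. It assumes that $\eta_k$ is constant, or that $\eta_k\to0$ and $\eta_k\geq C/k$ for some $C>0$. Either condition implies $\sum_k\eta_k=\infty$.
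\end{remark}

\section{Convergence to critical points}\label{sec:critical}

This section contains the proof of Theorem~\ref{thm:critical}. We will confine the iterates to the compact convex set
\[
\cC=\{\vW:\ \|W_j\|^2\leq K_\delta\text{ for }j=1,\dots,N\}.
\]

\subsection{Two auxiliary bounds}

The first bound controls the factors by their product. The point is that the amount by which a vector is stretched can drop only slightly from one layer to the next. For $\delta=0$, this is the argument showing that the ratios of successive norms in the power method for a symmetric matrix are nondecreasing.

\begin{lemma}\label{lem:factors}
If $\Delta(\vW)\leq\delta$, then $\|W_j\|^2\leq\|W\|^{\frac2N}+2(N-1)\delta$ for $j=1,\dots,N$.
\end{lemma}

\begin{proof}
Since $\|W_{j+1}\|^2\leq\|W_j\|^2+\delta$, it suffices to show that $s:=\|W_1\|^2-(N-1)\delta$ is at most $\|W\|^{2/N}$. We may assume $s>0$. Choose a unit vector $v_0$ with $\|W_1v_0\|=\|W_1\|$ and put $v_j=W_jv_{j-1}$. The Cauchy--Schwarz inequality gives $\|v_j\|^2=\langle W_j^Tv_j,v_{j-1}\rangle\leq\|W_j^Tv_j\|\,\|v_{j-1}\|$. Hence, if $1\leq j<N$ and $v_j\neq0$,
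\[
\frac{\|v_{j+1}\|^2}{\|v_j\|^2}
=\frac{v_j^TW_{j+1}^TW_{j+1}v_j}{\|v_j\|^2}
\geq\frac{\|W_j^Tv_j\|^2}{\|v_j\|^2}-\delta
\geq\frac{\|v_j\|^2}{\|v_{j-1}\|^2}-\delta.
\]
The first of the $N$ ratios $\|v_j\|^2/\|v_{j-1}\|^2$ equals $\|W_1\|^2$. So, inductively, no $v_j$ vanishes and all these ratios are at least $s$. Multiplying them yields $s^N\leq\|v_N\|^2\leq\|W\|^2$.
\end{proof}

The second bound only requires counting the factors in \eqref{eq:gradient}.

\begin{lemma}\label{lem:lipschitz}
On $\cC$, the gradient $\nabla L^N$ is Lipschitz with a constant $\beta<1/\bar\eta$.
\end{lemma}

\begin{proof}
Put $a=K_\delta^{N-1}\|X\|^2$ and $b=K_\delta^{N/2-1}\|XY^T\|$. The right-hand side of \eqref{eq:gradient} is a difference of two products. The first consists of $XX^T$ and $2N-1$ weight factors, with each $W_i$ occurring at most twice. The second consists of $YX^T$ and $N-1$ weight factors, with each $W_i$ occurring at most once. Exchanging one factor at a time, we find for $\vW,\vV\in\cC$ that
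\[
\|\nabla_{W_j}L^N(\vW)-\nabla_{W_j}L^N(\vV)\|_F\leq(2a+b)\sum_{i=1}^N\|W_i-V_i\|_F\leq(2a+b)\sqrt N\,\|\vW-\vV\|_F.
\]
Thus $\beta=N(2a+b)$ is a Lipschitz constant. From $\|Y\|\leq M\sigma_{\min}(X)\leq K_\delta^{N/2}\|X\|$ we get $b\leq a$, and so
\[
2\beta\leq N(5a+b)<N(2ea+\sqrt e\,b)=B_\delta\leq2/\bar\eta.\qedhere
\]
\end{proof}

\subsection{Preservation of approximate balancedness}

Our Lyapunov function is $\Delta+2\bar\eta L^N$. Accordingly, let
\[
\cS=\{\vW:\ L^N(\vW)\leq L_0\ \text{ and }\ \Delta(\vW)+2\bar\eta L^N(\vW)\leq\delta\}.
\]
By \eqref{eq:etabar} we have $2\bar\eta L_0\leq(1-\alpha)\delta$, so every initialization satisfying \eqref{eq:init} belongs to $\cS$.

\begin{proposition}\label{prop:invariant}
The set $\cS$ lies in the interior of $\cC$. If $\vW\in\cS$, $\vG=\nabla L^N(\vW)$ and $0\leq t\leq\bar\eta$, then $\vW-t\vG\in\cS$ and
\begin{equation}\label{eq:descent}
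L^N(\vW-t\vG)\leq L^N(\vW)-\tfrac t2\|\vG\|_F^2.
\end{equation}
\end{proposition}

\begin{proof}
For $\vW\in\cS$ we have $\sigma_{\min}(X)\|W\|\leq\|WX\|\leq\sqrt{2L_0}+\|Y\|$, hence $\|W\|\leq M$. Lemma~\ref{lem:factors} gives $\|W_j\|^2\leq M^{2/N}+2(N-1)\delta<K_\delta$, which is the first claim.

By \eqref{eq:gradient}, the components of $\vG$ satisfy $W_{j+1}^TG_{j+1}=G_jW_j^T$. When $\vW$ is replaced by $\vW-t\vG$ in $W_{j+1}^TW_{j+1}-W_jW_j^T$, the terms linear in $t$ therefore cancel, and this matrix changes by $t^2(G_{j+1}^TG_{j+1}-G_jG_j^T)$. Consequently,
\begin{equation}\label{eq:drift}
\Delta(\vW-t\vG)\leq\Delta(\vW)+t^2\|\vG\|_F^2.
\end{equation}

Suppose first that $t\in[0,\bar\eta]$ is such that $\vW-t\vG\in\cC$. As $\cC$ is convex, integrating the gradient along the segment and using Lemma~\ref{lem:lipschitz} gives $L^N(\vW-t\vG)\leq L^N(\vW)-(t-\beta t^2/2)\|\vG\|_F^2$, which implies \eqref{eq:descent}. Adding $2\bar\eta$ times \eqref{eq:descent} to \eqref{eq:drift} shows that $\Delta+2\bar\eta L^N$ has not increased. Thus $\vW-t\vG$ belongs to $\cS$, and hence to the interior of $\cC$.

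It follows that the segment $\{\vW-t\vG:0\leq t\leq\bar\eta\}$, which starts in $\cC$, never meets the boundary of $\cC$. It is therefore contained in $\cC$, and the previous paragraph applies to every $t\in[0,\bar\eta]$.
\end{proof}

\subsection{Convergence of the iterates}

We conclude as in \cite{AMA}, by means of the following classical inequality.

\begin{theorem}[{\L}ojasiewicz \cite{Loj}, see also \cite{AMA}]\label{thm:loj}
Let $f:\RR^p\to\RR$ be real analytic and $z^*\in\RR^p$. There are $c>0$ and $\mu\in(0,1)$ such that $|f(z)-f(z^*)|^{1-\mu}\leq c\|\nabla f(z)\|$ for all $z$ in a neighborhood of $z^*$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
By Proposition~\ref{prop:invariant}, the iterates stay in the bounded set $\cS$ and $L^N(\vW(k))$ decreases to a limit $L_\infty$. With $\ell_k=L^N(\vW(k))-L_\infty$ and $g_k=\|\nabla L^N(\vW(k))\|_F$, inequality \eqref{eq:descent} reads $\ell_k-\ell_{k+1}\geq\eta_kg_k^2/2$. If some $\ell_k$ vanishes, then $g_k=0$ and the iteration has stopped at a critical point. So assume $\ell_k>0$ for all $k$.

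The accumulation points of the iterates form a compact set on which $L^N=L_\infty$. Cover it by finitely many open neighborhoods from Theorem~\ref{thm:loj}, and take the largest $c$ and the smallest $\mu$. For all large $k$, the iterate $\vW(k)$ lies in one of them and $\ell_k\leq1$, so that $\ell_k^{1-\mu}\leq cg_k$. For these $k$, concavity of $x\mapsto x^\mu$ gives
\[
\ell_k^\mu-\ell_{k+1}^\mu\geq\mu\,\ell_k^{\mu-1}(\ell_k-\ell_{k+1})\geq\frac{\mu}{2c}\,\eta_kg_k.
\]
Summing, we obtain $\sum_k\|\vW(k+1)-\vW(k)\|_F=\sum_k\eta_kg_k<\infty$. Hence $\vW(k)$ converges, and $g_k$ tends to the norm of the gradient at the limit. This norm is zero because $\sum_k\eta_k=\infty$.
\end{proof}

\begin{remark}
The proof permits larger step sizes for deep networks. It works with any $K>M^{2/N}+2(N-1)\delta$ in place of $K_\delta$ and any $\bar\eta>0$ such that $3NK^{N-1}\|X\|^2\bar\eta<1$ and $2\bar\eta L_0\leq(1-\alpha)\delta$. If $\Delta(\vW(0))=0$ and $M>0$, we may take $\alpha=0$, $\delta=M^{2/N}/(2N^2)$, $K=(1+1/N)M^{2/N}$ and, since $2L_0\leq M^2\sigma_{\min}^2(X)$,
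\[
\bar\eta=\frac{M^{\frac2N-2}}{\max\{2N^2\sigma_{\min}^2(X),\,3eN\|X\|^2\}}.
\]
For fixed data and fixed $M$ this is of order $N^{-2}$, compared with $N^{-3}$ in \cite[Remark 2.5(b)]{NRT}.
\end{remark}

\section{The limit for almost all initializations}\label{sec:almost-all}

A critical point is called a strict saddle point if the Hessian there has a negative eigenvalue. To prove Theorem~\ref{thm:almost-all}, we show that such points are almost never limits and that all other critical points have properties (a) and (b).

\subsection{Avoidance of strict saddle points}

There is no need to construct a stable manifold. It is enough to compare two trajectories that both remain near the saddle point.

\begin{lemma}\label{lem:saddle}
Let $f:\RR^p\to\RR$ be twice continuously differentiable, and let $\nabla f$ be $\beta$-Lipschitz on an open set $\Omega$. Fix step sizes $0<\eta_k<1/\beta$ with $\sum_k\eta_k=\infty$. Then the points $z(0)$ for which the sequence $z(k+1)=z(k)-\eta_k\nabla f(z(k))$ stays in $\Omega$ and converges to a strict saddle point in $\Omega$ form a null set.
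\end{lemma}

\begin{proof}
Let $z^*\in\Omega$ be a strict saddle point and $H=\nabla^2f(z^*)$, so that $\|H\|\leq\beta$. Let $P\neq0$ be the orthogonal projection onto the span of the eigenvectors of $H$ with negative eigenvalues. Choose $\varepsilon>0$ such that these eigenvalues are at most $-4\varepsilon$, and an open ball $U\subset\Omega$ around $z^*$ on which $\|\nabla^2f-H\|\leq\varepsilon$. Countably many such balls cover all strict saddle points in $\Omega$. It therefore suffices to prove, for fixed $U$ and $n\in\NN_0$, that the following set is null:
\[
A=\{z(0):\ z(k)\in\Omega\text{ for all }k\geq 0,\ \ z(k)\in U\text{ for all }k\geq n\}.
\]

Let $h_k$ be the difference of two trajectories starting in $A$, and put $u_k=\|Ph_k\|$ and $s_k=\|(I-P)h_k\|$. The map $z\mapsto\nabla f(z)-Hz$ is $\varepsilon$-Lipschitz on $U$. Hence, for $k\geq n$, the vector $h_{k+1}$ differs from $(I-\eta_kH)h_k$ by at most $\varepsilon\eta_k(u_k+s_k)$ in norm. The eigenvalues of $I-\eta_kH$ are at least $1+4\varepsilon\eta_k$ on the range of $P$ and lie in $[0,1]$ on its kernel, so
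\[
u_{k+1}\geq(1+4\varepsilon\eta_k)u_k-\varepsilon\eta_k(u_k+s_k),\qquad
s_{k+1}\leq s_k+\varepsilon\eta_k(u_k+s_k).
\]
Subtracting gives
\[
u_{k+1}-s_{k+1}\geq(1+2\varepsilon\eta_k)(u_k-s_k)\qquad\text{for }k\geq n.
\]
Since $u_k$ is bounded and $\prod_{k\geq n}(1+2\varepsilon\eta_k)=\infty$, we must have $u_n\leq s_n$. Moreover, $\|h_{k+1}\|\geq(1-\beta\eta_k)\|h_k\|$ for all $k$, and therefore
\[
\|h_0\|\prod_{k<n}(1-\beta\eta_k)\leq\|h_n\|\leq2\|(I-P)h_n\|.
\]
This says that a point $z(0)\in A$ is determined by $(I-P)z(n)$ and is a Lipschitz function of it. Thus $A$ is a Lipschitz image of a subset of the proper subspace $\ker P$ of $\RR^p$, and so it is a null set.
\end{proof}

\subsection{The remaining critical points}

We use the Eckart--Young theorem \cite{EY}: keeping $\rho$ terms with the largest singular values in a singular value decomposition of a matrix gives a best approximation of rank at most $\rho$ in the Frobenius norm.

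\begin{proposition}\label{prop:landscape}
Every critical point $\vW$ of $L^N$ with positive semidefinite Hessian has properties (a) and (b) of Theorem~\ref{thm:almost-all}.
\end{proposition}

\begin{proof}
Up to an additive constant, $L^1(W)$ equals $\frac12\|Q-W(XX^T)^{1/2}\|_F^2$. The invertible linear substitution $W_1\mapsto W_1(XX^T)^{1/2}$ affects neither the hypothesis nor the conclusion, so we may assume $L^1(W)=\frac12\|Q-W\|_F^2$. Put $E=Q-W$. Along any smooth curve passing through $\vW$ at $t=0$, the loss has zero first derivative and nonnegative second derivative at $t=0$. If the product along the curve is $W+tZ_1+t^2Z_2$, this means
\begin{equation}\label{eq:second-order}
\langle E,Z_1\rangle=0\qquad\text{and}\qquad2\langle E,Z_2\rangle\leq\|Z_1\|_F^2.
\end{equation}

(a) Multiply $W_N$ from the left by $I+tR$ and $W_1$ from the right by $I+tT$, where $R$ and $T$ are arbitrary square matrices. Then $Z_1=RW+WT$ and $Z_2=RWT$, and the first condition in \eqref{eq:second-order} gives $EW^T=0$ and $W^TE=0$. So $W$ and $E$ have orthogonal row spaces and orthogonal column spaces, and their reduced singular value decompositions add up to one of $Q$. In particular $q=\rho+\rank E$. As also $\rho\leq r$, we get $\rho\leq\bar r$.

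Let $\sigma uv^T$ be any term in the decomposition of $W$ and $\tau xy^T$ any term in that of $E$, with $\sigma,\tau>0$ and unit vectors $u,v,x,y$. For $R=xu^T$ and $T=vy^T$ we have $Z_1=\sigma(xv^T+uy^T)$ and $Z_2=\sigma xy^T$. The second condition in \eqref{eq:second-order} becomes $2\sigma\tau\leq2\sigma^2$, that is, $\tau\leq\sigma$. Hence $W$ consists of $\rho$ terms of $Q$ with the largest singular values, and the Eckart--Young theorem gives (a).

(b) If $\rho=q$, then $E=0$. If $\rho=r$, then by (a) the matrix $W$ is optimal among all products. In both cases $\vW$ is a global minimizer, so it remains to exclude $\rho<\bar r$ for $N=2$. In that case $E$ has a term $\tau xy^T$ with $\tau>0$, and $\rank(W_2W_1)<d_1$. The latter implies that some unit vector $w\in\RR^{d_1}$ satisfies $W_2w=0$ or $W_1^Tw=0$. Passing from $(W_1,W_2,Q)$ to $(W_2^T,W_1^T,Q^T)$ if necessary, we may assume $W_2w=0$. For every $\lambda\in\RR$ we then have
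\[
(W_2+t\,xw^T)(W_1+t\lambda\,wy^T)=W+t\,xw^TW_1+t^2\lambda\,xy^T.
\]
Now \eqref{eq:second-order} gives $2\lambda\tau\leq\|W_1^Tw\|^2$, which is false for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:almost-all}]
By Theorem~\ref{thm:critical}, the iterates converge to a critical point for every initialization satisfying \eqref{eq:init}. By Proposition~\ref{prop:invariant}, they and their limit lie in the closed set $\cS$, and hence in the interior $\Omega$ of $\cC$. Lemma~\ref{lem:lipschitz} allows us to apply Lemma~\ref{lem:saddle} to $L^N$ on $\Omega$. Thus, for all these initializations outside a null set, the Hessian at the limit is positive semidefinite, and Proposition~\ref{prop:landscape} completes the proof.
\end{proof}

\end{document}
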